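# A Short Proof of the Equivalence of Lower Bounds for Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns three lower bounds on the minimum energy of a Markov random field (MRF) with associative pairwise terms: the submodular decomposition (SMD) bound, the Kleinberg-Tardos relaxation, and the Schlesinger relaxation. Osokin, Vetrov and Kolmogorov proved that they coincide. We obtain their result from a single cycle of three inequalities. The only external tool is linear programming duality, applied once. The proof needs neither the max-flow/min-cut theorem nor a construction of edge variables with prescribed marginals. Instead, adding constants to an optimal dual solution of the Schlesinger relaxation gives optimal SMD multipliers directly.

## 1 Introduction

Many tasks in computer vision and machine learning come down to labeling the nodes of a graph at minimum cost. Exact minimization is NP-hard, so one works with tractable lower bounds and wants to know how they compare.

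Fix a finite undirected graph $(\mathcal V,\mathcal E)$ and labels $1,\dots,P$. An *associative* MRF rewards neighbors for taking the same label, and its most probable state solves

$$\sum_{j\in\mathcal V}\bar\theta_{jt_j}-\sum_{(i,j)\in\mathcal E}\sum_{p=1}^P C_{ij,p}\,[t_i=t_j=p]\ \to\min_{t\in\{1,\dots,P\}^{\mathcal V}}. \tag{1}$$

The unary potentials $\bar\theta_{jp}$ are arbitrary reals, $C_{ij,p}=C_{ji,p}\ge0$, and $[\cdot]$ is the indicator of a statement.

The classical bound for (1) is the linear programming (LP) relaxation of Schlesinger [13], which underlies tree-reweighted message passing (TRW) [12]. Kleinberg and Tardos (KT) [5] gave a smaller LP. Osokin, Vetrov and Kolmogorov [10] introduced SMD, which solves one min-cut problem per label and coordinates these problems by Lagrange multipliers. Their main theoretical result is that the three bounds are equal.

The proof in [10] has two independent parts. The first identifies SMD with KT, using the exactness of the min-cut LP and two dualizations. The second identifies KT with the Schlesinger relaxation, building edge variables with given marginals by an iterative procedure. Osokin and Vetrov [9] later derived the equality of the SMD and Schlesinger bounds from results on high-order potentials.

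Both parts can be shortened by known means. The KT objective is a Lovász extension [8, 2, 11], so threshold rounding and one application of duality give the first part. For the second part, versions of which appear in [3, 4, 6], the iteration can be replaced by the formula for a maximal coupling [7]. This gives the shortest earlier route we are aware of. It still proves four inequalities, and it still has to produce a coupling and verify its marginals and its cost.

In this note we prove only three inequalities, and no coupling is constructed. Two of the inequalities are the familiar easy ones. The third leads from the Schlesinger relaxation straight back to SMD, and so settles the harder directions of both parts together.

Section 2 fixes the notation and section 3 states the theorems. Section 4 deduces the version with global constraints, and section 5 discusses the origin of the ingredients. The whole proof of the theorems is in appendix A.

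## 2 The Decomposition Bound

Throughout, $j$ runs over $\mathcal V$ and $p,q$ run over the labels. The pair $(i,j)$ runs over $\mathcal E$, each edge being taken once in a fixed orientation. We write $i\sim j$ if $i$ and $j$ are neighbors.

Encode a labeling by $y_{jp}=[t_j=p]$. For binary $a,b$ we have $-ab=\frac12(|a-b|-a-b)$. Hence for every $Y$ in $\mathcal L=\{0,1\}^{|\mathcal V|\times P}$,

$$E(Y)=\sum_{j,p}\bar\theta_{jp}y_{jp}-\sum_{(i,j),p}C_{ij,p}y_{ip}y_{jp}=\sum_{j,p}\theta_{jp}y_{jp}+\frac12\sum_{(i,j),p}C_{ij,p}|y_{ip}-y_{jp}|,$$

where $\theta_{jp}=\bar\theta_{jp}-\frac12\sum_{i\sim j}C_{ij,p}$. In [10] one letter serves for both $\bar\theta$ and $\theta$. The theorems there refer to $\theta$, as the form of the Lagrangian in their appendix A shows.

SMD relaxes the requirement that each node has exactly one label. Its Lagrangian is

$$L(Y,\Lambda)=\sum_{j,p}\theta_{jp}y_{jp}+\frac12\sum_{(i,j),p}C_{ij,p}|y_{ip}-y_{jp}|+\sum_j\lambda_j\Big(\sum_p y_{jp}-1\Big), \tag{2}$$

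and its lower bound is

$$L_*=\max_{\Lambda\in\mathbb R^{\mathcal V}}\Phi(\Lambda),\qquad \Phi(\Lambda)=\min_{Y\in\mathcal L}L(Y,\Lambda).$$

The proof will show that the maximum is attained.

## 3 Equality of the Three Bounds

The following statements are theorems 1 and 2 of [10].

**Theorem 1** *The bound $L_*$ is the optimal value $K_*$ of the KT relaxation:*

$$\begin{aligned}
K_*=\min_X\ &\sum_{j,p}\theta_{jp}x_{jp}+\frac12\sum_{(i,j),p}C_{ij,p}x_{ij,p}\\
\text{s.t. }&\sum_p x_{jp}=1,\qquad x_{ij,p}\ge|x_{ip}-x_{jp}|,\qquad X\ge0.
\end{aligned}\tag{3}$$

**Theorem 2** *The bound $L_*$ is also the optimal value $S_*$ of the Schlesinger relaxation:*

$$\begin{aligned}
S_*=\min_Z\ &\sum_{j,p}\theta_{jp}z_{jp}+\sum_{(i,j),p,q}d_{ij,pq}z_{ij,pq}\\
\text{s.t. }&\sum_p z_{jp}=1,\qquad \sum_q z_{ij,pq}-z_{ip}=0,\qquad \sum_p z_{ij,pq}-z_{jq}=0,\qquad Z\ge0,
\end{aligned}\tag{4}$$

*where $d_{ij,pp}=0$ and $d_{ij,pq}=\frac12(C_{ij,p}+C_{ij,q})$ for $p\ne q$.*

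The two theorems are proved together in appendix A.

By the marginal constraints, the objective of (4) equals $\sum\bar\theta_{jp}z_{jp}-\sum C_{ij,p}z_{ij,pp}$ at every feasible point. So (4) is indeed the standard relaxation of (1).

## 4 Adding Global Constraints

The theorems hold for all unary potentials, so they extend to the global constraints considered in [10, 9]. We record this consequence because it also matches the solutions of (3) and (4). It is not used in appendix A. Consider the constraints

$$\sum_{j,p}v^k_{jp}y_{jp}\le b^k,\qquad k=1,\dots,M, \tag{5}$$

with equalities written as pairs of inequalities. SMD adds them to (2) with multipliers $\kappa_k\ge0$ and maximizes over both $\Lambda$ and $\kappa$.

**Corollary 1** *Suppose that (5) holds for some real $y_{jp}\ge0$ with $\sum_py_{jp}=1$ for all $j$. If (5) is imposed on the node variables of (3) and (4), both optimal values equal the constrained SMD bound.*

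**Proof.** Both programs remain feasible: take $x_{ij,p}=|y_{ip}-y_{jp}|$ and $z_{ij,pq}=y_{ip}y_{jq}$. An LP with a finite optimum has the same value as its Lagrangian dual with respect to any subset of its constraints [1, section 4.10]. The constrained value of (3) is therefore

$$\max_{\kappa\ge0}\Big[K_*\Big(\theta+\sum_k\kappa_kv^k\Big)-\sum_k\kappa_kb^k\Big],$$

where the argument of $K_*$ is the vector of unary potentials. The same expression with $S_*$ gives the constrained value of (4). With $L_*$ it is the definition of the constrained SMD bound. Theorems 1 and 2 make the three expressions equal. ∎

In particular, (5) may fix all the node variables. Thus (3) and (4) have the same minimum for each admissible choice of these variables, and the same choices are optimal in both. For a single edge this is the transportation identity of [10, appendix B], which is here a consequence of the theorems.

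## 5 Discussion

The theorems are due to [10], and two of the three steps below are standard. Step 1 is the threshold formula for the Lovász extension [8], applied label by label as in [2]. Step 2 is the easy half of the known comparison between the two linear programs.

Step 3 uses the freedom to move a constant from one end of an edge to the other, which is an ordinary reparameterization [13]. Our choice of the constant resembles extending a Kantorovich potential to the center of a star whose leaves are the labels. Related connections between the Schlesinger relaxation and compact relaxations of the Potts model are studied in [14]. Our contribution is the observation that this normalization turns the dual of (4) into an SMD certificate, which makes a separate proof of theorem 2 unnecessary. We have not seen this argument elsewhere.

Step 3 is also constructive, and it applies to any feasible dual solution of (4). In $O(|\mathcal E|P)$ arithmetic operations it produces multipliers $\Lambda$ whose SMD bound is at least the value of that solution.

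# Appendix

## A Proof of theorems 1 and 2

We use LP duality in its standard form [1, theorem 4.4]: *if $\min\{c^Tz: Az=b,\ z\ge0\}$ has an optimal solution, then there is a vector $u$ such that $A^Tu\le c$ and $b^Tu$ equals the minimum.*

Programs (3) and (4) are feasible and bounded below by $\sum_j\min_p\theta_{jp}$, so they have optimal solutions. We show that

$$\Phi(\Lambda')\ \le\ K_*\ \le\ S_*\ \le\ \Phi(\Lambda)\qquad\text{for every }\Lambda'\text{ and some }\Lambda. \tag{6}$$

Then $\Lambda$ maximizes $\Phi$, and $L_*=K_*=S_*$.

**Step 1: $\Phi(\Lambda')\le K_*$.** Let $X$ be optimal in (3). Draw a single $\tau$ uniformly from $[0,1]$ and put $y_{jp}=[x_{jp}>\tau]$. Then

$$\mathbb E\,y_{jp}=x_{jp},\qquad \mathbb E\,|y_{ip}-y_{jp}|=|x_{ip}-x_{jp}|\le x_{ij,p}.$$

In particular the last sum in (2) has mean zero, and $\Phi(\Lambda')\le\mathbb E\,L(Y,\Lambda')\le K_*$.

**Step 2: $K_*\le S_*$.** Let $Z$ be optimal in (4). Put

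$$x_{jp}=z_{jp},\qquad x_{ij,p}=\sum_{q\ne p}(z_{ij,pq}+z_{ij,qp}).$$

This point is feasible in (3), because $x_{ip}-x_{jp}=\sum_{q\ne p}(z_{ij,pq}-z_{ij,qp})$. Its cost is $S_*$, because each $z_{ij,pq}$ with $p\ne q$ occurs once in $x_{ij,p}$ and once in $x_{ij,q}$.

**Step 3: $S_*\le\Phi(\Lambda)$ for some $\Lambda$.** Assign dual variables $-\lambda_j$, $m_{ij,p}$ and $m_{ji,q}$ to the three groups of equations in (4). By duality they can be chosen so that

$$-\sum_j\lambda_j=S_*,\qquad \theta_{jp}+\lambda_j+\sum_{i\sim j}m_{ji,p}\ge0,\qquad m_{ij,p}+m_{ji,q}\le d_{ij,pq}. \tag{7}$$

For an edge $(i,j)$, subtract a constant from $\lambda_j$ and all $m_{ij,p}$, and add it to $\lambda_i$ and all $m_{ji,q}$. This changes no left-hand side in (7) and no variable $m$ of another edge. So we may assume that on every edge

$$\max_p\big(m_{ij,p}-\tfrac12C_{ij,p}\big)=0.$$

If the label $r$ attains this maximum, then $m_{ji,p}\le d_{ij,rp}-\frac12C_{ij,r}\le\frac12C_{ij,p}$ for all $p$. (For $p=r$ the last inequality uses $C_{ij,r}\ge0$.) We now have

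$$m_{ij,p}\le\tfrac12C_{ij,p},\qquad m_{ji,p}\le\tfrac12C_{ij,p},\qquad m_{ij,p}+m_{ji,p}\le d_{ij,pp}=0.$$

These are the cases $(y_{ip},y_{jp})=(1,0),(0,1),(1,1)$ of the inequality

$$m_{ij,p}\,y_{ip}+m_{ji,p}\,y_{jp}\le\tfrac12C_{ij,p}|y_{ip}-y_{jp}|,$$

and the case $(0,0)$ is trivial. Substituting this inequality into (2) and using (7), we get for every $Y\in\mathcal L$

$$L(Y,\Lambda)\ \ge\ \sum_{j,p}\Big(\theta_{jp}+\lambda_j+\sum_{i\sim j}m_{ji,p}\Big)y_{jp}-\sum_j\lambda_j\ \ge\ S_*.$$

This proves (6) and both theorems. ∎

# References

[1] D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, 1997.

[2] C. Chekuri and A. Ene. Submodular Cost Allocation Problem and Applications. In *ICALP*, 2011. arXiv:1105.2040.

[3] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem. *SIAM J. Discrete Math.*, 18(3):608–625, 2005.

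[4] A. Ene, J. Vondrák, and Y. Wu. Local Distribution and the Symmetry Gap: Approximability of Multiway Partitioning Problems. In *SODA*, 2013. arXiv:1503.03905.

[5] J. M. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

[6] H. Lang, D. Sontag, and A. Vijayaraghavan. Optimality of Approximate Inference Algorithms on Stable Instances. In *AISTATS*, 2018. arXiv:1711.02195.

[7] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

[8] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[9] A. Osokin and D. Vetrov. Submodular Relaxation for Inference in Markov Random Fields. *PAMI*, 37(7):1347–1359, 2015. arXiv:1501.03771.

[10] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular Decomposition Framework for Inference in Associative Markov Networks with Global Constraints. In *CVPR*, 2011. arXiv:1103.1077.

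[11] P. Pansari, C. Russell, and M. P. Kumar. Worst-case Optimal Submodular Extensions for Marginal Estimation. In *AISTATS*, 2018. arXiv:1801.06490.

[12] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Transactions on Information Theory*, 51(11):3697–3717, 2005.

[13] T. Werner. A Linear Programming Approach to Max-sum Problem: A Review. *PAMI*, 29(7):1165–1179, 2007.

[14] C. Zach, C. Häne, and M. Pollefeys. What Is Optimized in Convex Relaxations for Multilabel Problems: Connecting Discrete and Continuously Inspired MAP Inference. *PAMI*, 36(1):157–170, 2014.
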